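\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Stability Threshold for Routing in Radio Networks\\ with Interferences Is Asymptotically $3/(4L)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adversarial routing in multi-hop radio networks, in the model of Chlebus, Cholvi, Garncarek, Jurdzi\'nski and Kowalski.
Packets follow given paths of at most $L$ links, and the traffic that conflicts with any one node has rate~$\rho$ and burstiness~$b$.
Bounded latency has been claimed for all $\rho<1/L$.
We disprove this claim, and show that the worst-case stability threshold lies between $3/(4L+4)$ and $3/(4L)$ and equals $1/2$ for $L=1$.
We give a deterministic distributed algorithm, using control messages of unrestricted size, with packet latency $\cO\bigl((n+bL+L\log(2/\eps))/\eps\bigr)$ in every $n$-node network whenever $\eps=1-\rho\min\{2L,\frac43L+2\}$ is positive.
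For fixed $\eps$ this is $\cO(n+bL)$, where the earlier claim was $\cO(n\log^4 n+bL)$.
\end{abstract}

\section{Introduction}

A node of a radio network receives a message only when it listens and exactly one of its neighbors transmits.
A packet that crosses such a network therefore takes capacity from the nodes near its path as well as from those on it.
An adversarial model can reflect this by limiting, at each node, the rate of all the traffic with which that node could interfere.
We ask which rates can be sustained in every network under such a limit, and with what delay.

\paragraph{Related work.}
Adversarial queuing originates in the work of Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK} on wired networks.
In that setting, with paths of at most $L$ links, Lotker et al.~\cite{LPR} proved all greedy policies stable at rates below $1/(L+1)$.

The model we use is due to Chlebus et al.~\cite{CCGJK}.
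They proved that rates $\rho>1/L$ overload a clique.
Their main result \cite[Theorem~3]{CCGJK} asserts that an algorithm called \textsc{Old-Go-First} has latency $\cO\bigl((n\log^4n+bL)/(1-\rho L)\bigr)$ for every $\rho<1/L$.
We know of no later correction or improvement.
Cholvi et al.~\cite{CGJK} quote the threshold $1/L$ and go on to study an adversary constrained on each link, obtaining rates that depend on the network's conflict graph.

The max-weight policy, which is centralized, stabilizes strictly feasible traffic; see Tassiulas and Ephremides~\cite{TE} for stochastic arrivals and Lim et al.~\cite{LJA} for adversarial ones.
These results do not say which rates are feasible in the present model.
Kesselheim~\cite{Kes} turned static scheduling algorithms into randomized dynamic protocols under general linear measures of interference.

\paragraph{Our results.}
Let $\rho^*(L)$ be the supremum of the rates at which some algorithm is stable, for each network and each burstiness, when paths have at most $L$ links.
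We prove that
\begin{equation}\label{eq:threshold}
\frac{3}{4(L+1)}\le\rho^*(L)\le\frac{3}{4L}\quad\text{for all $L\ge1$},\qquad\text{and}\qquad\rho^*(1)=\frac12 .
\end{equation}
The upper bounds (Theorem~\ref{thm:unstable}) need only burstiness~$2$ and apply also to centralized algorithms.
Thus the main theorem of~\cite{CCGJK} is false as stated, for every~$L$, and no algorithm can cover its range of rates.

Our main result (Theorem~\ref{thm:main}) replaces that theorem by one with an asymptotically optimal range of rates and a linear dependence on~$n$.
If $\eps=1-\rho\min\{2L,\frac43L+2\}$ is positive, then a deterministic distributed algorithm has latency
\[
\cO\Bigl(\frac{n+bL+L\log(2/\eps)}{\eps}\Bigr).
\]
The algorithm knows neither the topology nor the adversary, and its local computations take polynomial time.
It begins by circulating control messages that describe the whole network.
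The model permits this, although \textsc{Old-Go-First} uses only messages that carry the data of a single node; after the first $5n$ rounds, so does our algorithm.
If local computation is unrestricted, we also obtain bounded latency for all $\rho<3/(4L+4)$, and on each particular network for all rates below that network's own threshold (Theorem~\ref{thm:optimal}).

The constant $3/4$ comes from an inequality on pairs of consecutive links (Lemma~\ref{lem:two}) and a matching construction.
The other tools are known.
We take the division of time into windows from~\cite{CCGJK} and smallest-last coloring from Matula and Beck~\cite{MB}.
Random delays analyzed by the local lemma go back to Leighton, Maggs and Rao~\cite{LMR}.
For coordination we use the token traversal of Chlebus et al.~\cite{CGGPR} and pipelining on a breadth-first tree, as in Bar-Yehuda et al.~\cite{BII}.

\section{Routing under Interferences}

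We recall the model of~\cite{CCGJK}.
A network is a connected simple undirected graph $G$ with nodes named $1,\dots,n$.
Initially a node knows only $n$ and its name.
We write $N[v]$ for the set consisting of $v$ and its neighbors.
A \emph{link} $u\to v$ is an edge oriented from its \emph{tail} $u$ to its \emph{head}~$v$.

Time is divided into synchronous rounds.
Node $v$ hears a neighbor $u$ in a round exactly when $u$ is the only member of $N[v]$ that transmits.
A message carries at most one packet, together with control bits.
Control bits may describe packets, but they do not transport them.

\subsection{Tours and hops}

A \emph{tour} consists of a packet, its round of injection, and a simple path $\langle v_0,\dots,v_\ell\rangle$ of \emph{length} $\ell\ge1$.
The \emph{hop of index $j$} of the tour is the task of moving the packet over the link $v_{j-1}\to v_j$.
Hops of different tours are different, even if they use the same link.
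A hop is \emph{performed} when its head hears the packet from its tail.
The hops of a tour have to be performed in order, and the tour's \emph{latency} is the time from its injection to its last hop.

\subsection{Conflicts and clashes}

A node $w$ \emph{conflicts} with a link $u\to v$ if $w\in N[v]$, and with a path or a tour if it conflicts with one of its links.
In particular, each node of a tour conflicts with that tour.
The \emph{load} $C(F)$ of a finite set $F$ of tours is the largest number of tours in $F$ with which one node conflicts.

We say that two different hops, over links $u\to v$ and $u'\to v'$, \emph{clash} if $u\in N[v']$ or $u'\in N[v]$.
Hops whose packets are at their tails can be performed in one round if and only if no two of them clash.
In a \emph{coloring} of hops, clashing hops get different colors.
If the hops can be ordered so that each clashes with at most $d$ of its predecessors, then greedy coloring uses at most $d+1$ colors.

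The \emph{conflict graph} of~\cite{CCGJK} is coarser.
Its vertices are tours, and two tours are adjacent when some hop of one clashes with some hop of the other.

\subsection{The static scheduling problem}

A \emph{schedule} for $F$ assigns rounds to hops so that rounds increase along each tour and clashing hops get different rounds.
Let $T(F)$ be the length of a shortest schedule.
Throughout this subsection, $F$ is a nonempty set of tours of length at most~$L$, and $C=C(F)$.
We start with a standard degeneracy argument.

\begin{lemma}\label{lem:one}
The hops of $F$ with any one given index can be colored with $2C-1$ colors.
\end{lemma}

\begin{proof}
Let $S$ be a nonempty set of such hops.
In a clashing pair, the tail of one hop conflicts with the tour of the other.
A tail conflicts with at most $C-1$ tours besides its own, so $S$ contains at most $(C-1)|S|$ clashing pairs.
Some hop thus clashes with at most $2C-2$ hops of~$S$.
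Put it last, order the rest recursively, and color greedily.
\end{proof}

Treating the indices one after another gives $T(F)\le2LC$.
We gain on this by treating two consecutive indices together.

\begin{lemma}\label{lem:two}
Let $S$ be a set of hops of $F$ with indices in $\{j,j+1\}$, where $j\ge2$.
Then $S$ can be ordered so that every $e\in S$ satisfies
\begin{equation}\label{eq:two}
d_2(e)+\tfrac23\,d_1(e)\le\tfrac43(C-1),
\end{equation}
where $d_i(e)$ is the number of tours, other than the tour of $e$, having exactly $i$ hops in $S$ that precede $e$ and clash with~$e$.
\end{lemma}

\begin{proof}
It is enough to find, in a nonempty $S$, a hop that satisfies~\eqref{eq:two} when put last, since the rest can be ordered recursively.
So let $d_i(e)$ count clashes with all of~$S$.

Fix two different tours $f$ and~$g$, and consider only their hops in~$S$.
Mark the nodes of $f$ that conflict with $g$, and the nodes of $g$ that conflict with~$f$.
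We have the following property:
\begin{quote}
$(*)$ If a hop of $f$ clashes with a hop of $g$, then the tail of one of them and the head of the other are both marked.
\end{quote}
Indeed, suppose that $u\in N[v']$, where $u$ is the tail of the hop of $f$ and $v'$ is the head of the hop of~$g$.
Then $u$ is marked.
Since $j\ge2$, node $u$ is also the head of a link of~$f$, and $v'\in N[u]$, so $v'$ is marked.
The other case is symmetric.

Call a hop \emph{single} or \emph{double} if it clashes with exactly one or exactly two hops of the other tour, respectively.
Call it \emph{full} if both its endpoints are marked.
Let $a_1$, $a_2$ and $\phi$ be the numbers of single, double and full hops in the two tours together.

If a double hop $e$ is not full, then the other tour has a full hop.
To see this, let $x\to y$ and $y\to z$ be the hops of the other tour.
If only the tail of $e$ is marked, then $(*)$ shows that $y$ and $z$ are marked.
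If only its head is marked, then $(*)$ shows that $x$ and $y$ are marked.

We deduce that $a_2\le2\phi$.
If $a_2\ge1$ then $\phi\ge1$, which settles the case $a_2\le2$.
If $a_2\ge3$, then one tour has two double hops, so all four pairs clash and all four hops are double.
Then either each tour has a full hop, or one has none and both hops of the other are full.
Either way $\phi\ge2$.

By $(*)$, each single or double hop has a marked endpoint.
The number of marked endpoints, counted hop by hop, is therefore at least
\[
a_1+a_2+\phi\ge a_1+\tfrac32a_2 .
\]
Sum this over all unordered pairs $\{f,g\}$.
An endpoint of a hop conflicts with at most $C-1$ tours other than the hop's own, so
\[
\sum_{e\in S}\bigl(d_1(e)+\tfrac32d_2(e)\bigr)\le2(C-1)|S| .
\]
Some term is at most $2(C-1)$, and multiplying by $2/3$ gives~\eqref{eq:two}.
\end{proof}

A coloring need not respect the order of hops along a tour.
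To obtain a schedule, we let a random half of the tours lag one hop behind the rest.
A tour counted in $d_1(e)$ then obstructs $e$ with probability $1/2$, whereas~\eqref{eq:two} allows $2/3$ for it.
This margin keeps the cost of random fluctuations logarithmic.

We use the Lov\'asz local lemma~\cite{EL} in the following form.
Consider finitely many events, each determined by a specified subset of a family of independent random bits.
Suppose that each has probability at most~$p$ and shares bits with at most $D-1$ others.
If $\mathrm{e}\,pD^2\le1$, then some assignment of the bits avoids all the events.
Such an assignment can be found deterministically in polynomial time, provided that the probability of each event given any partial assignment is computable in polynomial time; see~\cite{CGH} and \cite[Theorem~1.1(1) and Section~3]{Har}.

\begin{theorem}\label{thm:static}
A set of tours of length at most $L$ and load $C\ge1$ has a schedule of length at most
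\[
\min\Bigl\{\,2LC,\ \bigl(\tfrac43L+2\bigr)C+24L\log_2(2C)\Bigr\},
\]
and such a schedule can be computed deterministically in polynomial time.
\end{theorem}

\begin{proof}
The first bound follows from Lemma~\ref{lem:one}.
For the second, start by performing all hops of index~$1$ in fewer than $2C$ rounds, by the same lemma.
Split the indices $2,\dots,L$ into $\lceil(L-1)/C\rceil$ \emph{blocks} of at most $C$ consecutive integers.
The blocks are scheduled one after another.

Consider a block $\{s,\dots,s+k-1\}$.
Draw an independent uniform bit $\xi_f$ for each tour~$f$.
For $j$ in the block, assign the hop of index $j$ of $f$, if there is one, to \emph{stage} $j+\xi_f$.
The $k+1$ stages are executed in increasing order.
A tour has at most one hop in each stage, and its hops occur in the right order.
So a stage can be executed by coloring its hops and spending one round per color.

Let $S_t$ be the set of hops whose index is in the block and equals $t-1$ or~$t$.
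This set does not depend on the bits, and it contains all the hops assigned to stage~$t$.
Order it by Lemma~\ref{lem:two}.
For $e\in S_t$, let $Y_{t,e}$ count the hops of other tours that precede $e$, clash with~$e$, and are assigned to stage~$t$.
A tour counted in $d_2=d_2(e)$ contributes exactly $1$ to $Y_{t,e}$, whatever its bit.
A tour counted in $d_1=d_1(e)$ contributes $1$ with probability~$1/2$.
Hence $Y_{t,e}=d_2+Z$, where $Z$ is binomial with parameters $d_1$ and~$1/2$.

Put $\lambda=11+6\log_2C$, and let $A_{t,e}$ be the event $Y_{t,e}>\frac43(C-1)+\lambda$.
By~\eqref{eq:two}, this event implies $Z>\frac23d_1+\lambda$.
Markov's inequality applied to $2^Z$, together with $3/2<2^{2/3}$, gives
\[
\Pr[A_{t,e}]\le(3/2)^{d_1}\,2^{-2d_1/3-\lambda}\le2^{-\lambda}=\frac1{2048\,C^6}.
\]

The event $A_{t,e}$ is determined by the bits of the $d_1\le2(C-1)$ tours counted in~$d_1$.
It uses $\xi_g$ only if $e$ clashes with a hop of $g$ in~$S_t$.
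In that case, by $(*)$, the tour of $e$ conflicts with one of the at most three endpoints of the hops of $g$ in~$S_t$.
For given $g$ and $t$ this leaves at most $3C$ tours, and so at most $6C$ hops~$e$.
There are $k+1\le2C$ stages, so a bit is used by at most $12C^2$ events.
We may therefore take $D=24C^3$.
Since $576\,\mathrm{e}<2048$, the local lemma provides bits for which no $A_{t,e}$ occurs.
With these bits, greedy coloring executes each stage in at most $\frac43(C-1)+\lambda+1\le\frac43C+\lambda$ rounds.

All the blocks together have $L-1+\lceil(L-1)/C\rceil\le L+L/C$ stages.
As $\lambda\le11\log_2(2C)$, the length of the schedule is at most
\[
2C+\Bigl(L+\frac LC\Bigr)\Bigl(\frac43C+\lambda\Bigr)
\le\Bigl(\frac43L+2\Bigr)C+\frac43L+2L\lambda
\le\Bigl(\frac43L+2\Bigr)C+24L\log_2(2C).
\]
The orders and colorings are found greedily, and the conditional probabilities of the events $A_{t,e}$ are binomial tails.
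The construction thus takes deterministic polynomial time.
\end{proof}

\subsection{Adversaries}

An adversary of \emph{type} $(\rho,b,L)$ has \emph{injection rate} $\rho\in[0,1]$ and \emph{burstiness} $b\ge1$.
It injects tours of length at most~$L$, subject to one constraint: the tours injected during any interval $\tau$ of rounds have load at most $\rho|\tau|+b$.
In~\cite{CCGJK}, an adversary with $\rho L<1$ is called \emph{balanced}.

\section{Stability}

An algorithm is \emph{stable} on a network against an adversary if the number of undelivered tours stays bounded in every execution that the adversary can produce.
Its \emph{packet latency} is the supremum of the latencies of tours in these executions.
Bounded packet latency implies stability.

The clique used in~\cite{CCGJK} admits one hop per round, and each of its nodes conflicts with all the traffic.
We construct traffic that also admits only one hop per round, although each node conflicts with only about three quarters of it.

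\begin{theorem}\label{thm:unstable}
Let $b\ge2$.
Suppose that $\rho>3/(4L)$, or that $L=1$ and $\rho>1/2$.
Then for every sufficiently large $n$ there is an $n$-node network on which no algorithm is stable against the adversary of type $(\rho,b,L)$.
This includes centralized algorithms that know all injections in advance.
\end{theorem}

\begin{proof}
Let $h=4$ if $L\ge2$ and $h=2$ if $L=1$, so that $\rho L>1-1/h$.
Choose an integer $k\ge1$ so large that $m=hk+1$ and $\alpha=1-k/m$ satisfy $\alpha<\rho L$.
Take $m$ disjoint paths $P_i=\langle v_{i,0},\dots,v_{i,L}\rangle$, indexed modulo~$m$.
Since $m$ is odd, each pair of paths can be written in exactly one way as $P_i,P_{i+s}$ with $s$ odd and $0<s<m$.
We add edges to obtain two properties:
\begin{enumerate}
\item[(a)] any two hops of tours that follow these paths clash;
\item[(b)] for each node there is an integer $p$ such that the node conflicts with none of the paths $P_{p+hr}$, for $0\le r<k$.
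\end{enumerate}

Suppose first that $L\ge2$.
Make the nodes of each path a clique, so that hops along one path clash.
For each pair $P_i,P_{i+s}$ as above, join all the nodes of $P_{i+s}$ to the nodes $v_{i,a}$ with $a$ even if $s\equiv1\pmod4$, and to those with $a$ odd if $s\equiv3\pmod4$.
Every link of $P_i$ now has an endpoint adjacent to both endpoints of every link of $P_{i+s}$, which gives~(a).
Property~(b) holds for $v_{i,a}$ with $p=i+3$ if $a$ is even and $p=i+1$ if $a$ is odd.

Suppose next that $L=1$.
For each pair $P_i,P_{i+s}$ as above, join $v_{i,0}$ to $v_{i+s,1}$.
This gives~(a).
Neither node of $P_i$ is adjacent to the head of any of $P_{i+2},P_{i+4},\dots,P_{i+2k}$, so (b) holds with $p=i+2$.

Both graphs are connected.
To reach $n$ nodes, attach leaves to $v_{0,0}$.
The leaves conflict with no~$P_i$, because $v_{0,0}$ is not the head of a link of any of these paths.

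Put $R=\rho/\alpha$.
For $j=1,2,\dots$, inject tour number $j$ in round $\lceil j/R\rceil$, with path $P_{j\bmod m}$.
The tours injected in an interval of $t$ rounds have $q\le Rt+1$ consecutive numbers.
Fix a node and take $p$ from~(b).
The integers congruent modulo $m$ to some $p+hr$ with $0\le r<k$ are precisely the numbers $p+\lfloor zm/k\rfloor$ with $z\in\mathbb Z$.
Any $q$ consecutive integers include at least $\lfloor qk/m\rfloor$ of them.
So the node conflicts with at most
\[
q-\lfloor qk/m\rfloor\le\alpha q+1\le\rho t+2
\]
of the $q$ tours, and the injections conform to the adversary's type.

By~(a), at most $t$ hops are performed in the first $t$ rounds, so at most $t/L$ tours are delivered.
In the same time $\lfloor Rt\rfloor$ tours are injected.
Since $R>1/L$, the difference tends to infinity.
\end{proof}

For $L=1$ and $k=1$ the network is a cycle of six nodes, and it defeats all algorithms at every balanced rate above~$2/3$.
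This example also locates the error in \cite[Theorem~3]{CCGJK}.
The proof there assumes that the maximum degree $\Delta$ of the conflict graph of the tours injected during $w$ rounds satisfies $\Delta+1\le\rho w+b$.
On the cycle, however, $x$ tours on each of the three paths have load $2x$, while $\Delta+1=3x$.

Lowering the rate does not repair \textsc{Old-Go-First}, which spends at least $\Delta+1$ rounds of each window on the tours injected in the previous one.
Given $\rho>0$, let $p=\lceil2/\rho\rceil$.
Take a link $u\to v$ and $4p$ further links, all pairwise disjoint, and join the tails of the further links to~$v$.
Injecting one tour on each of these links every $p$ rounds conforms to the type $(\rho,2,1)$.
A tour on $u\to v$ is adjacent in the conflict graph to all the others.
So a window containing an injection is followed by one of more than $4p$ rounds, and a window of $w\ge p$ rounds by one of at least $4p\lfloor w/p\rfloor\ge2w$ rounds.
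The windows, and hence the queues, grow without bound.

\section{Efficient Routing}

Our algorithm, called \textsc{Stagger}, divides time into \emph{windows}.
As in \textsc{Old-Go-First}, the tours injected in one window are called \emph{old} in the next window and are delivered during it.

The initial window lasts $5n$ rounds and serves to learn the network.
Node $i$ transmits its name in round~$i$, so after $n$ rounds all nodes know their neighbors.
Next a token makes a depth-first traversal from node~$1$, collecting the lists of neighbors of the visited nodes.
Only the token's holder transmits, and it names the next holder, so the traversal takes $2(n-1)$ rounds.
A second traversal makes $G$ known to all nodes.
They then compute the same breadth-first tree, rooted at node~$1$.

Each later window has two phases.

\medskip
\noindent\emph{Phase~1}: planning, in $8n$ rounds.
\begin{enumerate}
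\item
During $4n$ rounds, each node $i\ne1$ sends up the tree a report that describes the old tours injected at~$i$.
This report moves from depth $d$ to depth $d-1$ in round $n+3i-d$ of the step.
\item
The root computes two schedules for the old tours and selects the shorter.
One is that of Theorem~\ref{thm:static}, for the actual load and the actual maximum length $L'$ of these tours.
The other is the schedule of~\cite{CCGJK}, of length $L'(\Delta+1)$, which colors the conflict graph with $\Delta+1$ colors and runs through the colors once per index.
If there are no old tours, the schedule is empty.
\item
During $4n$ rounds, the root sends down the tree, to each node $i\ne1$, the length of the schedule and the list of transmissions assigned to~$i$.
This message moves from depth $d-1$ to depth $d$ in round $3i+d$ of the step.
\end{enumerate}

\noindent\emph{Phase~2}: the nodes execute the selected schedule.
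\medskip

In Phase~1, messages transmitted in the same round leave from depths that differ by at least~$3$.
Their senders are thus at distance at least $3$ in~$G$, so every message is heard by its intended receiver.
All nodes learn the length of Phase~2, and so they agree on the start of the next window.

\begin{lemma}\label{lem:window}
Let $0\le\gamma<1$ and $B\ge0$.
Suppose that, whenever a window has $w$ rounds, the schedule selected for the tours injected in it has length at most $\gamma w+B$.
Then every tour has latency at most $2(8n+B)/(1-\gamma)$.
\end{lemma}

\begin{proof}
Put $W=(8n+B)/(1-\gamma)$.
The initial window has at most $W$ rounds.
A window of at most $W$ rounds is followed by one of at most $8n+\gamma W+B=W$ rounds.
Each tour is injected and delivered within two consecutive windows.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\kappa=\min\{2L,\frac43L+2\}$, and suppose that $\eps=1-\rho\kappa$ is positive.
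On every network of $n$ nodes, \textsc{Stagger} has packet latency
\[
\cO\Bigl(\frac{n+bL+L\log(2/\eps)}{\eps}\Bigr)
\]
against the adversary of type $(\rho,b,L)$, with an absolute implied constant.
If $2\rho L<1$, then the latency is also at most $(16n+4bL)/(1-2\rho L)$.
\end{theorem}

\begin{proof}
The tours injected in a window of $w$ rounds have load $C\le\rho w+b$, and we may assume $C\ge1$.
If $2\rho L<1$, then the first bound of Theorem~\ref{thm:static} lets us apply Lemma~\ref{lem:window} with $\gamma=2\rho L$ and $B=2bL$.
This proves the second statement, and also the first when $\kappa=2L$.

Now let $\kappa=\frac43L+2$, and note that $L\le\kappa\le2L$.
Since $\log_2x\le x$ for $x>0$, we have
\[
\log_2(2C)=\log_2\frac{\eps C}{48}+\log_2\frac{96}{\eps}\le\frac{\eps C}{48}+\log_2\frac{96}{\eps}.
\]
By the second bound of Theorem~\ref{thm:static}, the selected schedule has length at most
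\[
\Bigl(1+\frac\eps2\Bigr)\kappa C+24L\log_2\frac{96}\eps
\le\Bigl(1-\frac\eps2\Bigr)w+3bL+24L\log_2\frac{96}\eps ,
\]
where we used $(1+\eps/2)\kappa\rho=(1+\eps/2)(1-\eps)\le1-\eps/2$.
Lemma~\ref{lem:window} bounds the latency by $\frac4\eps\bigl(8n+3bL+24L\log_2(96/\eps)\bigr)$.
\end{proof}

The algorithm also improves the bound of~\cite{CCGJK} under the assumption made in its proof.
Suppose that $\rho L<1$ and that the tours injected during any $w$ consecutive rounds do satisfy $\Delta+1\le\rho w+b$.
Then Lemma~\ref{lem:window} applies with $\gamma=\rho L$ and $B=bL$, and the latency is at most $(16n+2bL)/(1-\rho L)$.

Theorems~\ref{thm:unstable} and~\ref{thm:main} leave out an interval of rates of width $\cO(1/L^2)$.
To address it, let \textsc{Exact-Stagger} be the variant in which the root selects a shortest schedule, found by exhaustive search.
All the latency bounds above hold for this variant too.

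\begin{theorem}\label{thm:optimal}
\textsc{Exact-Stagger} has bounded packet latency on a network $G$ against the adversary of type $(\rho,b,L)$ in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $\rho<3/(4L+4)$;
\item[\rm(ii)] there is a rate $\rho'>\rho$ such that, for every $b'$, some algorithm is stable on $G$ against the adversary of type $(\rho',b',L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case~(i) put $\rho'=3/(4L+4)$.
Regard a set $F$ of tours of length at most $L$ as a multiset of paths, and let $kF$ consist of $k$ copies of~$F$.
We first show that for each $F$ there is a constant $B_F\ge0$ such that
\begin{equation}\label{eq:copies}
T(kF)\le k\,C(F)/\rho'+B_F\qquad\text{for all }k\ge1 .
\end{equation}
We may assume that $F$ is nonempty; write $C=C(F)$.

In case~(i), group the indices as $\{1\},\{2,3\},\{4,5\},\dots$, with $\{L\}$ alone if $L$ is even.
Color the hops of each group with a separate set of colors.
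A single index needs at most $2C$ colors, by Lemma~\ref{lem:one}.
For a pair of indices, use the order of Lemma~\ref{lem:two}.
A hop clashes with at most $2d_2+d_1+1\le\frac83(C-1)+1$ predecessors, counting the other hop of its own tour, so at most $\frac83C$ colors are used.
The total number $\chi$ of colors is at most $2C+\frac43(L-1)C$ for odd $L$ and $4C+\frac43(L-2)C$ for even~$L$.
In both cases $\chi\le C/\rho'$.
Divide time into periods of $\chi$ rounds.
Let the $i$th copy of $F$ perform its hops of index $j$ in period $i+j-1$, each in the round given by its color.
A period contains at most one copy of each hop of~$F$, so this is a schedule.
Its length is at most $(k+L-1)\chi$, which proves~\eqref{eq:copies}.

In case~(ii), inject the $i$th copy of $F$ in round $\lceil iC/\rho'\rceil$, for all $i\ge1$.
This conforms to the type $(\rho',C,L)$, so some execution never has more than a constant number $Q$ of undelivered tours.
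Follow it through round $\lceil kC/\rho'\rceil$, and then finish the first $k$ copies at one hop per round.
This proves~\eqref{eq:copies} with $B_F=1+QL$.

Next we make the additive constant independent of~$F$.
Let $M$ be the number of oriented simple paths of length at most $L$ in~$G$.
Choose an integer $q$ so large that $a=1/\rho'+LM/q$ satisfies $a\rho<1$.
Let $B_0$ be the maximum of $B_{F'}$ over the finitely many multisets $F'$ that use each path at most $q$ times.

Take any $F$ of load $C\ge1$, and put $k=\lceil C/q\rceil$.
Form $F'$ by taking $\lfloor x/k\rfloor$ copies of each path that occurs $x$ times in~$F$.
Since $x\le C$, no path occurs in $F'$ more than $q$ times.
Moreover $kF'\subseteq F$, so $kC(F')\le C$.
At most $M(k-1)\le MC/q$ tours of $F$ are left over, and they can be routed at one hop per round.
By~\eqref{eq:copies},
\[
T(F)\le C/\rho'+B_0+LMC/q=aC+B_0 .
\]
Lemma~\ref{lem:window} now applies with $\gamma=a\rho$ and $B=ab+B_0$.
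\end{proof}

Theorems~\ref{thm:unstable} and~\ref{thm:optimal}(i) give the inequalities in~\eqref{eq:threshold}.
Theorems~\ref{thm:unstable} and~\ref{thm:main} give $\rho^*(1)=1/2$.

\section{Conclusion}

The stability threshold over all radio networks is $3/(4L)-\cO(1/L^2)$.
At rates smaller than $1/\min\{2L,\frac43L+2\}$ by a fixed factor, a deterministic distributed algorithm with unrestricted control messages attains latency $\cO(n+bL)$.
We have not determined $\rho^*(L)$ exactly for $L\ge2$.
The main obstacle is the first hop of a tour, for which property $(*)$ can fail, because the neighbors of a source need not conflict with its tour.
Whatever the exact value is, Theorem~\ref{thm:optimal}(ii) shows that \textsc{Exact-Stagger} has bounded latency at all smaller rates.
We also leave open whether the term linear in $n$ is necessary, and whether it can be attained without long control messages in the initial window.

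\end{document}
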